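# Large deviations of the index of sparse random graphs at zero threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, on the logarithmic scale, the probability that the $N\times N$ weighted adjacency matrix of a sparse random graph has a fraction $\kappa\neq1/2$ of negative eigenvalues, zero modes being counted with weight one half. For Erdős–Rényi graphs with any fixed mean degree and i.i.d. weights taking both signs, this probability decays as $\exp[-\Psi(x)N\ln N]$, where $x=\min(\kappa,1-\kappa)$ and $\Psi(x)=\sum_{j\ge2}(1-jx)_+$. The rate function has infinitely many kinks and depends on neither the mean degree nor the weight distribution. For $0<x\le1/3$, the conditioned graph is almost entirely covered by disjoint cliques of two consecutive orders. An equally explicit rate function holds for prescribed degrees with finite mean, provided that the weights can also be arbitrarily small, as Gaussian weights can. For unweighted Erdős–Rényi graphs, the formula holds for $\kappa\ge2/5$ and fails for $0<\kappa<1/3$. The proofs do not use replicas.

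## I. Introduction

The index $\mathcal K_N(\lambda)$ of a symmetric $N\times N$ matrix counts its eigenvalues below a threshold $\lambda$. The threshold $\lambda=0$ has a special role, since for a Hessian it separates the unstable directions from the stable ones. For Gaussian random matrices, the typical fluctuations of the index are of order $\sqrt{\ln N}$ [1]. A macroscopic excess of negative eigenvalues has probability $e^{-\Theta(N^2)}$, with a rate function obtained by the Coulomb gas method [2].

Metz and Stariolo [3] studied the index of sparse random graphs by the replica method. At zero threshold their characteristic function collapses to
$$\mathcal G_N(\mu,0)=\langle e^{\mathrm i\mu\mathcal K_N(0)}\rangle\simeq e^{\mathrm i\mu N/2},\tag{1}$$
whatever the distributions of degrees and weights. They discuss what this implies for the variance. However, Eq. (1) is obtained for every $\mu$, so it also suggests that no event of probability $e^{-O(N)}$ can move the index away from $N/2$. Graphs with an unbalanced spectrum certainly exist. How rare are they, and what do they look like?

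Later replica calculations give rate functions for eigenvalue counts at speed $N$ [4,5]. The rigorous theory at that speed concerns graphs that remain locally tree-like [6]. Trees have symmetric spectra, so these results do not answer the question. The speed $N\ln N$ has appeared for triangles. Chakraborty, van der Hofstad and den Hollander [7] found the probability that linearly many nodes of an Erdős–Rényi (ER) graph lie in triangles. Van der Hoorn, Lippner and Mossel [8] treated regular graphs with linearly many triangles, and showed that these concentrate in disjoint cliques. The index is not a subgraph count. It responds to cycles of every length and to arbitrarily small weights, so no family of subgraphs can be singled out in advance.

In this paper we compute the rate function of the index at speed $N\ln N$. For ER graphs with weights of both signs,
$$\mathbb P\big[\mathcal K_N(0)\approx\kappa N\big]=N^{-N\Psi(\min(\kappa,1-\kappa))+o(N)},\qquad \Psi(x)=\sum_{j\ge2}(1-jx)_+ ,\tag{2}$$
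in the sense of a large deviation principle. Theorem 1 also gives the formula for an arbitrary degree distribution of finite mean, when zero lies in the support of the weights. It extends to nonzero thresholds when large enough weights of the appropriate sign are available. Theorem 2 identifies the graphs responsible for the larger deviations. Theorem 3 shows that, for unweighted ER graphs, Eq. (2) holds for $\kappa\ge2/5$ but not for $0<\kappa<1/3$.

The central step is an inequality between the entropy that a graph loses through its short cycles and the size of its largest subset free of such cycles. We obtain it by inserting the nodes in random order, as in the Caro–Wei proof of Turán's theorem [9]. The inequality holds node by node, and it is an equality for cliques.

Section II relates the index to short cycles. The ensembles are defined in Sec. III, and the random ordering approach is developed in Sec. IV. The rate function is derived in Sec. V. Section VI treats the conditioned graph and particular ensembles, and Sec. VII lists what remains open.

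## II. The general setting

For a real symmetric matrix $A$ with eigenvalues $\lambda_\alpha$, let
$$\mathcal K_N(\lambda)=\#\{\alpha:\lambda_\alpha<\lambda\}+\tfrac12\#\{\alpha:\lambda_\alpha=\lambda\},\qquad \kappa_N(\lambda)=\mathcal K_N(\lambda)/N .$$
The factor one half is the one produced by the regularized logarithm of Ref. [3]. We write $K(A)=\mathcal K_N(0)$, so that $K(A)+K(-A)=N$, and we set $x_N=\min(\kappa_N(0),1-\kappa_N(0))$. The number $K$ is invariant under congruence. It cannot increase when we pass to a principal submatrix or add a positive semidefinite matrix.

We say that *the upper bound holds with rate $I$* if, for all closed sets $C$,
$$\limsup_{N\to\infty}\frac{\ln\mathbb P(\kappa_N\in C)}{N\ln N}\le-\inf_CI .$$
We say that $I$ is *attained at $\kappa$* if, for all $\delta>0$,
$$\liminf_{N\to\infty}\frac{\ln\mathbb P(|\kappa_N-\kappa|<\delta)}{N\ln N}\ge-I(\kappa).$$
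The upper bound together with attainment at every point is the large deviation principle [10].

Given an integer $L\ge3$, call a cycle *short* if its length is at most $L$. We need the fact that a graph without short cycles has a nearly balanced spectrum, uniformly in its weights. The use of a diagonal rescaling for this purpose is due to Kwan and Wigderson [11], who showed that girth five forces a quarter of the eigenvalues to be nonnegative. We take the rescaling from the Bethe free energy for matchings [12] and combine it with the Chebyshev–Markov–Stieltjes argument [13].

**Lemma 1.** *Let $A$ be a real symmetric $n\times n$ matrix with zero diagonal, whose nonzero entries form a graph without short cycles. Then $|K(A)-n/2|\le9n/L$.*

*Proof.* We must show that the signature $n-2K(A)$ is at most $18n/L$ in absolute value. We may assume $L>18$ and $A\ne0$. There is a nonsingular principal submatrix of order $\operatorname{rank}A$, and by interlacing it has the same signature. We may therefore also assume $\det A\ne0$. Let $q$ be the largest odd integer with $2(q-1)\le L$, and put $\epsilon=2/q$.

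*Rescaling.* Choose a permutation $\sigma$ giving a nonzero term of $\det A$. On each edge $uv$ put
$$\xi^0_{uv}=\tfrac12(1-2\epsilon)\big(\mathbf 1_{\sigma(u)=v}+\mathbf 1_{\sigma(v)=u}\big)+\epsilon/n>0 .$$
Then $\rho_u=1-\sum_v\xi^0_{uv}$ lies in $[\epsilon,2\epsilon]$. Maximize
$$\sum_{\text{edges }uv}\big[\xi_{uv}\ln A_{uv}^2-\xi_{uv}\ln\xi_{uv}+(1-\xi_{uv})\ln(1-\xi_{uv})\big]$$
over edge variables $\xi\ge0$ with $\sum_v\xi_{uv}=1-\rho_u$ for all $u$. A maximizer has no vanishing coordinate, since otherwise a step of size $s$ toward $\xi^0$ would gain order $s\ln(1/s)$ and lose only $O(s)$. The Lagrange conditions thus give numbers $d_u>0$ with $\xi_{uv}(1-\xi_{uv})=d_u^2d_v^2A_{uv}^2$. The matrix $B_{uv}=\epsilon d_ud_vA_{uv}/\sqrt{\rho_u\rho_v}$ is congruent to $A$, and
$$B_{uv}^2=\frac{\epsilon^2\xi_{uv}(1-\xi_{uv})}{\rho_u\rho_v}\le\xi_{uv}.\tag{3}$$

*The covering tree.* Let $\tilde B$ be the lift of $B$ to the universal covering tree of each component. Orient the edges away from a root. Summing $2|B_{uv}\varphi_u\varphi_v|\le\xi_{uv}\varphi_u^2+\varphi_v^2$ over the edges $u\to v$ gives $\|\tilde B\|\le2$.

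Let $\tilde\nu_u$ be the spectral measure at a lift of $u$, and let $\tilde\nu=n^{-1}\sum_u\tilde\nu_u$. These measures are symmetric, because trees are bipartite. The cavity resolvents at $\mathrm i\epsilon$ therefore equal $\mathrm ih_{u\to v}$ with $h_{u\to v}>0$, and the Schur complement formula gives
$$h_{u\to v}^{-1}=\epsilon+\sum_{w\ne v}B_{uw}^2h_{w\to u}.$$
This finite system has only one positive solution. Indeed, if the largest ratio between corresponding coordinates of two solutions, taken in either order, were $r>1$, the equations would make every such ratio smaller than $r$. By Eq. (3), the solution is $h_{u\to v}=\rho_u/[\epsilon(1-\xi_{uv})]$. Hence
$$\int\frac{\epsilon\,d\tilde\nu_u(\lambda)}{\lambda^2+\epsilon^2}=\Big(\epsilon+\sum_wB_{uw}^2h_{w\to u}\Big)^{-1}=\frac{\rho_u}{\epsilon}\le2 .\tag{4}$$
A closed walk of length at most $L$ traces out a tree, so it lifts to a closed walk. The eigenvalue distribution $\nu$ of $B$ thus has the same moments as $\tilde\nu$ up to order $L$.

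*A polynomial majorant.* Put $\chi(2\sin\theta)=\sin(q\theta)/(q\sin\theta)$. This is an even polynomial of degree $q-1$, with simple real zeros and $\chi(0)=1$. On $[-2,2]$,
$$\chi(\lambda)^2\le\min(1,\epsilon^2/\lambda^2)\le2\epsilon^2/(\lambda^2+\epsilon^2).$$
Let $Q$ be the polynomial of degree at most $2q-2$ with $Q(0)=1$, and with $Q=\operatorname{sgn}$ and $Q'=0$ at the zeros of $\chi$.

Rolle's theorem gives a zero of $Q'$ in every gap between interpolation points, except the gap just to the left of $0$. With the zeros of $\chi$, this accounts for all $2q-3$ zeros of $Q'$, which are therefore simple. Since $Q$ increases across the exceptional gap, its local minima are exactly the zeros of $\chi$. Thus $Q\ge\operatorname{sgn}$ on $\mathbb R$.

The even part of $Q$ equals $1$ at the origin and vanishes doubly at the zeros of $\chi$, so it is $\chi^2$. By Eq. (4),
$$\int\operatorname{sgn}d\nu\le\int Q\,d\nu=\int Q\,d\tilde\nu=\int\chi^2d\tilde\nu\le4\epsilon\le\frac{16}{L-2}\le\frac{18}L .$$
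The same argument applies to $-B$. ∎

Let $\alpha(G)$ be the largest size of a set of nodes of $G$ that spans no short cycle. Applying Lemma 1 to the corresponding submatrices of $A$ and $-A$, we obtain
$$x_N\ge\frac{\alpha(G)}{2N}-\frac9L\tag{5}$$
for every choice of weights on a graph $G$ with $N$ nodes.

## III. The random graph ensembles

Let $G$ be a random simple graph on $N$ nodes. We set $A_{uv}=J_{uv}$ on its edges and $A_{uv}=0$ elsewhere. The real weights $J_{uv}=J_{vu}$ are i.i.d. and independent of $G$, with a distribution $P(J)$ that does not depend on $N$. We consider two ensembles.

* **ER graphs.** Each edge is present independently with probability $c/N$, where $c>0$ is fixed.
* **Prescribed degrees.** The graph is uniform among those with degrees $k_1,\dots,k_N\ge1$, whose sum $M$ is even. The fraction of nodes of degree $k$ tends to $p_k$, where $\sum_kp_k=1$, and $M/N\to c=\sum_kkp_k<\infty$.

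We call $J_0$ *admissible* if it lies in the support of $P(J)$ and, in the case of prescribed degrees, $0$ also lies in that support. For Gaussian weights every $J_0$ is admissible.

To treat both ensembles together, put $a_v=1/(k_v+1)$ for prescribed degrees and $a_v=0$ for ER graphs. Accordingly, $\langle f(a)\rangle_a$ means $\sum_kp_kf(1/(k+1))$ or $f(0)$. We write $e(H)$ for the number of edges of a graph $H$.

**Lemma 2.** *The number of graphs with the prescribed degrees is $N^{M/2+o(N)}$. In both ensembles, with $\bar c=\max(c,1)$ and uniformly in $H$,*
$$\mathbb P(H\subseteq G)\le N^{o(N)}(\bar c/N)^{e(H)}.\tag{6}$$

*Proof.* There are at most $(N^2/2)^j/j!\le N^je^{N/2}$ graphs with $j$ edges. This gives the upper bound in the first claim.

For the lower bound, fix $0<\epsilon<1/4$. Since the mean degree converges, there is an $R$ such that the nodes of degree above $R$ have total degree at most $\epsilon N$ for large $N$. Attach all their edges to distinct nodes of degree at most $R$. The residual degrees $k'_v$ are bounded and have an even sum $M'\ge M-2\epsilon N\ge N/2$. For bounded degrees with even sum $M'\to\infty$, the number of graphs is of order $(M'-1)!!/\prod_vk'_v!$ [14]. This is $N^{M'/2+o(N)}$, and we let $\epsilon\to0$.

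For prescribed degrees, Eq. (6) follows by counting the choices of the other $j=M/2-e(H)$ edges. For ER graphs it is immediate. ∎

From now on we take
$$L=\lfloor\sqrt{\ln N}\rfloor,\qquad D=\ln^2N ,$$
and denote by $G^\circ$ the subgraph induced on the nodes of degree at most $D$. For ER graphs, $\mathbb P(e(G)\ge j)\le(cN/2)^j/j!$. Thus, in both ensembles, the event $e(G)>N\ln N$ eventually has probability below $N^{-CN}$ for every constant $C$. We discard this event. The graph $G^\circ$ then has $N-o(N)$ nodes.

## IV. The random ordering approach

Let $H$ be a graph, $v$ one of its nodes, and $U$ a set of other nodes. The *link* of $v$ in $U$ is the graph on the neighbors of $v$ in $U$, in which two are joined if their distance in $H[U]$ is at most $L-2$. Let $f_v(U)$ be the number of nodes of the link minus its number of components. Call $u\in U$ *pivotal* if $f_v(U\setminus u)<f_v(U)$.

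Since $f_v(U)$ is the number of edges in a spanning forest of the link, it has the following properties.

1. It is nondecreasing in $U$ and in $H$.
2. It vanishes exactly when no short cycle of $H[U\cup v]$ passes through $v$.
3. If $f_v(U)=j\ge1$, the link has between $j+1$ and $2j$ non-isolated nodes, and all of them are pivotal.

Order the nodes by a uniform random permutation $\pi$, and let $U_v$ be the set of predecessors of $v$. We use $\Pr$ and $\mathrm E$ for this auxiliary randomness. Define
$$x_v=\tfrac12\Pr[f_v(U_v)=0],\qquad\phi_v=\mathrm E\,f_v(U_v),\qquad\Phi(H)=\sum_v\phi_v .$$
The set $S_\pi=\{v:f_v(U_v)=0\}$ spans no short cycle, as one sees by considering the last node of such a cycle. Moreover, $v\in S_\pi$ whenever at most one of its neighbors precedes it. For any subgraph $H$ of $G$ we therefore have
$$2\sum_vx_v=\mathrm E|S_\pi|\le\alpha(H),\qquad a_v\le x_v\le\tfrac12 .\tag{7}$$
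The resulting estimate in terms of the degrees is the familiar one for induced forests [15]. What we need is an estimate in terms of $\phi_v$.

**Lemma 3.** *For every node of every graph, $\phi_v\ge\Psi(x_v)$. If $b_v$ is the probability that $f_v(U_v)=1$ with at least three pivotal nodes, then also*
$$\phi_v-\Psi(x_v)\ge\tfrac12b_v-(3x_v-1)_+ .\tag{8}$$

*Proof.* Put $F_j=\Pr[f_v(U_v)\le j]$, so that $F_0=2x_v$. Fix $j\ge1$. Consider the pairs $(\pi,u)$ for which $f_v(U_v)=j$ and $u$ is pivotal. Exchange the positions of $u$ and $v$ to obtain an order $\pi'$. The new predecessors of $v$ lie in $U_v\setminus u$, so in $\pi'$ the value of $f_v$ is below $j$.

The map $(\pi,u)\mapsto\pi'$ is injective. Indeed, erase $v$ from $\pi'$. The old set $U_v$ is then the shortest initial segment on which $f_v\ge j$, and $u$ is its last element.

By property 3, it follows that $(j+1)(F_j-F_{j-1})\le F_{j-1}$. Induction gives $F_j\le(j+2)x_v$, and hence
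$$1-F_j\ge\big(1-(j+2)x_v\big)_+ ,\qquad j\ge0 .\tag{9}$$
Summing over $j$ gives $\phi_v\ge\Psi(x_v)$. For $j=1$, the injection gives more precisely $2(F_1-F_0)+b_v\le F_0$, that is, $1-F_1\ge1-3x_v+b_v/2$. This yields Eq. (8). ∎

The function $\Psi$ is convex and nonincreasing, with $\Psi(0)=\infty$. It is linear on each interval $[1/(r+1),1/r]$, with slope $-\beta_r$, where
$$\Psi(1/r)=\frac1r\binom{r-1}2,\qquad\beta_r=\frac{(r-1)(r+2)}2,\qquad r\ge1 .\tag{10}$$
Thus $\Psi(1/r)$ is the number of independent cycles per node in a clique of order $r$.

We next show that each unit of $\Phi$ costs a factor of about $1/N$ in probability.

**Lemma 4.** *In both ensembles, $\mathbb P[\Phi(G^\circ)\ge sN]\le N^{-sN+o(N)}$ for every fixed $s\ge0$.*

*Proof.* Put $\tau=N/(2\bar cD^{2L})=N^{1-o(1)}$. We claim that, for every set $W$ of nodes,
$$\sum_H(\bar c/N)^{e(H)}\tau^{\Phi(H)}\le e^{2\bar cN},\tag{11}$$
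where $H$ runs over the graphs on $W$ with degrees at most $D$. By Jensen's inequality, it suffices to prove this with $\Phi$ replaced by $\sum_vf_v(U_v)$ for a fixed order.

Given $H[U_v]$, join the nodes of $U_v$ that are at distance at most $L-2$. This auxiliary graph has degrees at most $D^L$. It has at most $ND^{2L(j-1)}$ connected sets of size $j$, because each of them is the range of a walk of length $2(j-1)$.

Any choice of the neighbors of $v$ in $U_v$ splits into components of the auxiliary graph. A component of size $j$ contributes $j$ edges to $H$ and $j-1$ to $f_v$. The total weight of all choices is therefore at most
$$\exp\Big[\sum_{j\ge1}ND^{2L(j-1)}(\bar c/N)^j\tau^{j-1}\Big]=e^{2\bar c}.$$
Summing out the nodes from last to first proves Eq. (11). Using Eq. (6) and summing over the $2^N$ sets $W$, we get $\langle\tau^{\Phi(G^\circ)}\rangle\le N^{o(N)}$. Markov's inequality concludes the proof. ∎

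## V. The rate function of the index distribution

For $0\le t\le1$, define
$$X(t)=\langle\max(t,a)\rangle_a,\qquad\Omega\big(X(t)\big)=\big\langle\Psi(\max(t,a))\big\rangle_a .\tag{12}$$
Set $x_*=X(0)$, and $\Omega(x)=\infty$ for $x<x_*$. Both averages are continuous and monotone in $t$, and the second is constant wherever the first is. Hence $\Omega$ is a well-defined, continuous, nonincreasing map from $[x_*,1]$ to $[0,\infty]$. It vanishes on $[1/2,1]$. For ER graphs, $\Omega=\Psi$.

**Theorem 1.** *Consider either ensemble, and let $I(\kappa)=\Omega(\min(\kappa,1-\kappa))$.*

*(a) For every $P(J)$, the upper bound holds for $\kappa_N(0)$ with rate $I$.*

*(b) If some $J_0>0$ is admissible, $I$ is attained at every $\kappa\ge1/2$. If some $J_0<0$ is admissible, it is attained at every $\kappa\le1/2$. When both exist, $\kappa_N(0)$ obeys the large deviation principle with speed $N\ln N$ and rate $I$.*

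*(c) If $\lambda<0$ and some $J_0>|\lambda|$ is admissible, $\kappa_N(\lambda)$ obeys the large deviation principle with the same speed and rate $\Omega(1-\kappa)$. For ER graphs with an admissible $J_0>0$, so does the fraction of strictly negative eigenvalues.*

Positive thresholds follow from (c) on replacing $A$ by $-A$.

*Proof of the upper bounds.* Fix $0<t\le1/2$, and put $x=X(t)$, $m=\lfloor1/t\rfloor$ and $\beta=\beta_m$. The convex function $g(u)=\Psi(u)+\beta u$ is minimal exactly on $[1/(m+1),1/m]$, which contains $t$. Its minimum over $u\ge a_v$ is thus $g(\max(t,a_v))$. For any subgraph $H$ of $G$ with $N-o(N)$ nodes, Eq. (7) and Lemma 3 give
$$\begin{aligned}\Phi(H)+\tfrac\beta2\alpha(H)&\ge\sum_v(\phi_v+\beta x_v)\ge\sum_vg(x_v)\\&\ge\sum_vg(\max(t,a_v))=N[\Omega(x)+\beta x]+o(N).\end{aligned}\tag{13}$$

If $x_N\le x$, then $\alpha(G^\circ)\le\alpha(G)\le2xN+o(N)$ by Eq. (5). Equation (13) then forces $\Phi(G^\circ)\ge N\Omega(x)-o(N)$. By Lemma 4,
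$$\limsup_{N\to\infty}\frac{\ln\mathbb P(x_N\le x)}{N\ln N}\le-\Omega(x).\tag{14}$$
Letting $t\downarrow0$ extends this to $x=x_*$. For $x<x_*$ the event is eventually empty, by Eqs. (5) and (7). Since $\Omega$ is monotone, (a) follows. The upper bounds in (c) follow too, since both counts there are at most $\mathcal K_N(0)$.

*Proof of the lower bounds.* Let $J_0>0$ be admissible, and let $-J_0<\lambda\le0$. Fix $0<t\le1$, with $t\le1/2$ if $\lambda=0$. We show that the rate $\Omega(X(t))$ is attained at $\kappa=1-X(t)$. The case $t=0$ follows by continuity, and negative $J_0$ by changing the sign of $A$.

Write $t=\theta/m+(1-\theta)/(m+1)$, with $m=\lfloor1/t\rfloor$. Among the nodes of degree $k$, we assign a fraction $\theta$ to cliques of order $\min(m,k+1)$, and the rest to cliques of order $\min(m+1,k+1)$. For ER graphs the orders are simply $m$ and $m+1$. By Eq. (10), this amounts to $\max(t,a)$ cliques and $\Psi(\max(t,a))$ independent cycles per node.

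A clique of order $r$ with weights $J_0$ has $r-1$ eigenvalues equal to $-J_0$, and one equal to $(r-1)J_0$. Only the former lie below $\lambda$. All of them are at a distance at least some fixed $\Delta>0$ from $\lambda$, because $r\ge2$ when $\lambda=0$.

Suppose now that a graph with degrees at most $R$ is partitioned into such cliques. Require its clique weights to be within $\Delta/(2R)$ of $J_0$, and any other weights to be within $\Delta/(2R)$ of $0$. The perturbation has norm at most $\Delta/2$. The index therefore equals the number of nodes minus the number of cliques. In both constructions below, admissibility gives this requirement probability $e^{-O(N)}$. It remains to count graphs.

*ER graphs.* Let $G$ be exactly the disjoint union of the cliques, apart from $O(1)$ isolated nodes. With $z$ cliques there are $N^{N-z+o(N)}$ such graphs, and each has probability $N^{-e(G)+o(N)}$. Finally,
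$$e(G)-N+z=\sum_{\text{cliques}}\binom{r-1}2+O(1)=N\Psi(t)+O(1),$$
as required. The same graphs, with $0<t\le1$, prove the claim about strictly negative eigenvalues.

*Prescribed degrees.* Fix a large $R$ and a small $\epsilon>0$. Apply the assignment to a fraction $1-\epsilon$ of the nodes of each degree $k\le R$. This produces finitely many groups, and we keep those of positive limiting density. Each group has a common degree $k$ and clique order $r$, and we round its size $n$ down to a multiple of $2r$. No edge will leave a group.

A group can be partitioned into cliques in $N^{n(1-1/r)+o(N)}$ ways. We then add $k-r+1$ perfect matchings between two fixed halves of the group, each avoiding all earlier edges. There are $N^{n/2+o(N)}$ choices for each matching. To see this, match the nodes one at a time, with at most $k$ forbidden partners at each step, until $2k$ remain on each side. Hall's theorem completes the matching.

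Each $k$-regular graph arises at most $(k+1)^{nk/2}$ times. We thus obtain
$$N^{n(1-1/r)+n(k-r+1)/2+o(N)}=N^{nk/2-n\Psi(1/r)+o(N)}$$
graphs on the group.

The ungrouped nodes have a positive limiting density, at most $\epsilon'=\epsilon+\sum_{k>R}p_k$. Their degrees have an even sum $M'$ and satisfy the assumptions of Sec. III. By Lemma 2 they carry $N^{M'/2+o(N)}$ graphs. Multiplying all counts and dividing by $N^{M/2+o(N)}$ gives probability at least $N^{-N\Omega(X(t))+o(N)}$. On this event, $\kappa_N(\lambda)$ is within $\epsilon'+o(1)$ of $1-X(t)$, and $\epsilon'$ is arbitrarily small. ∎

We can now say where Eq. (1) breaks down along the imaginary axis. Suppose that weights of both signs are admissible, and put $\mu=-\mathrm iy\ln N$. Varadhan's lemma [10] gives
$$\begin{aligned}\lim_{N\to\infty}\frac{\ln\big\langle N^{y(\mathcal K_N(0)-N/2)}\big\rangle}{N\ln N}&=\max_{x\le1/2}\big[|y|(\tfrac12-x)-\Omega(x)\big]\\&=\Big\langle\max_{2\le r\le1/a}\frac{(r-2)(|y|-r+1)}{2r}\Big\rangle_a ,\end{aligned}\tag{15}$$
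where $r$ is an integer. For the second equality, let $t$ maximize the concave function $|y|(\frac12-u)-\Psi(u)$ on $(0,1/2]$. Then $\max(t,a)$ maximizes it on $[a,1/2]$ for every $a$, and this maximum is also reached at some point $1/r$.

The limit vanishes for $|y|\le2$, in agreement with Eq. (1). For ER graphs its derivative jumps at each of the values $|y|=\beta_r=2,5,9,14,\dots$, giving an infinite sequence of first-order transitions.

## VI. Properties of the rare graphs

### A. The conditioned graph

Fix $0<t\le1/3$, and let $x=X(t)$ and $m=\lfloor1/t\rfloor\ge3$. Call a graph *$\epsilon$-tiled* if it contains a family of node-disjoint cliques such that:

* the cliques cover at least $(1-\epsilon)N$ nodes;
* their number is within $\epsilon N$ of $xN$;
* the clique containing $v$ has order $\min(m,k_v+1)$ or $\min(m+1,k_v+1)$, which for ER graphs means $m$ or $m+1$.

**Theorem 2.** *Consider ER graphs, or prescribed degrees with all $k_v\ge2$, and any $P(J)$. With $t$ and $x$ as above, for every $\epsilon>0$ there is a $\delta>0$ such that, for large $N$,*
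$$\mathbb P\big(x_N\le x+\delta\text{ and }G\text{ is not }\epsilon\text{-tiled}\big)\le N^{-(\Omega(x)+\delta)N}.\tag{16}$$
*In particular, if $x>x_*$ and some $J_0>0$ is admissible, then $G$ is $\epsilon$-tiled with probability tending to one, conditionally on $\kappa_N(0)\ge1-x$.*

*Proof.* The last statement follows from Eq. (16) and Theorem 1. By Eq. (5), Lemma 4 and a diagonal argument, it suffices to prove a deterministic claim: every sequence of graphs with
$$\alpha(G^\circ)\le2xN+o(N),\qquad\Phi(G^\circ)\le N\Omega(x)+o(N)\tag{17}$$
is $o(1)$-tiled.

Let $H$ be any subgraph with $N-o(N)$ nodes that satisfies the two bounds (17). Then every inequality in Eq. (13) is tight up to $o(N)$. The minimizers of $g$ on $[a_v,1/2]$ form the interval
$$\mathcal I_v=\Big[\max\big(a_v,\tfrac1{m+1}\big),\max\big(a_v,\tfrac1m\big)\Big]\subseteq\Big[\tfrac1{m+1},\tfrac13\Big].$$
Elsewhere on $[a_v,1/2]$, the slopes of $g$ are nonzero integers. Therefore
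$$\sum_v\big[\phi_v-\Psi(x_v)+\operatorname{dist}(x_v,\mathcal I_v)\big]=o(N),\tag{18}$$
$$\sum_vx_v=xN+o(N),\qquad\alpha(H)-\mathrm E|S_\pi|=o(N).\tag{19}$$

We generate $\pi$ from independent uniform arrival times in $[0,1]$. Given that $v$ arrives at time $s$, the set $U_v$ contains each other node independently with probability $s$.

*Step 1: reduction to bounded degrees.* First take $H=G^\circ$. The difference $\phi_v-\Psi(x_v)$ is the sum of the nonnegative gaps in Eq. (9). The term $j=m-1$ gives
$$\Pr[f_v(U_v)\ge m]\le\phi_v-\Psi(x_v)+\big(1-(m+1)x_v\big)_+ .$$
By Eq. (18), these probabilities sum to $o(N)$.

Let $V$ contain each node independently with probability $1-\eta$. By monotonicity, $\eta\Pr[f_v(V\setminus v)\ge m]\le\Pr[f_v(U_v)\ge m]$. If $\eta\to0$ slowly, some realization of $V$ therefore has $N-o(N)$ nodes, of which only $o(N)$ satisfy $f_v(V\setminus v)\ge m$.

Delete those nodes from $G^\circ[V]$, and then delete all edges that lie on no short cycle. By property 3, the resulting graph $H$ has degrees at most $2m-2$. It has the same short cycles as an induced subgraph of $G^\circ$, so neither $\alpha$ nor $\Phi$ has increased. From now on all quantities refer to this $H$, for which Eqs. (18) and (19) hold.

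*Step 2: triangles dominate.* Let $C_v$ be the event that $v$ lies on a short cycle of $H[U_v\cup v]$, but on no triangle. On this event, take a shortest cycle $v,u_1,\dots,u_\ell$ through $v$. It has no chord, and $\ell\ge3$. Remove from $U_v$ all neighbors of $v$ or $u_1$ that are not on the cycle. Now $f_v=1$, and the three nodes $u_1,u_2,u_\ell$ are pivotal.

Only nodes within distance two of $v$ were removed, and there are at most $4m^2$ of them. Given the arrival time $s$, the sets with a common image thus have total probability at most $(1-s)^{-4m^2}$ times that of the image. Integrating over $s$ gives, for any $0<\eta<1$,
$$\Pr(C_v)\le\eta+\eta^{-4m^2}b_v .$$
Equations (8) and (18) imply $\sum_vb_v=o(N)$. Hence $\sum_v\Pr(C_v)=o(N)$.

*Step 3: the triangles form cliques.* Let $T$ be the spanning subgraph of $H$ formed by the edges that lie in triangles. Call $v$ *exceptional* if $T$ contains a path $v,u,w$ with $vw\notin H$.

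Scan the nodes in the order $\pi$, keeping each one unless it closes a short cycle with the nodes already kept. The resulting set $S'_\pi$ contains $S_\pi$ and spans no short cycle. By Eq. (19), $\mathrm E|S'_\pi\setminus S_\pi|=o(N)$.

Let $v$ be exceptional. If some $w'$ is adjacent to all of $v,u,w$, consider the list $(w,w',u,v)$. Otherwise choose triangles $uww'$ and $uvv'$, and consider the list $(w,w',u,v',v)$. Its nodes are distinct, and $w'$ is not adjacent to $v$.

With probability at least $1/(10m)!$, the listed nodes arrive in the listed order and before all their other neighbors. Then $w$ and $w'$ are kept, and $u$ is rejected. The node $v$ closes a triangle with its predecessors, so $v\notin S_\pi$. But at most one of its earlier neighbors is kept, so $v\in S'_\pi$. It follows that only $o(N)$ nodes are exceptional.

A non-exceptional node is adjacent in $T$ to all other nodes of its component, which therefore has fewer than $2m$ nodes. Hence all but $o(N)$ nodes lie in components of $T$ without exceptional nodes, and these components are cliques.

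*Step 4: the orders of the cliques.* Let $v$ lie in such a component, of order $r_v\in\{1,3,4,\dots,2m-1\}$. It closes no triangle with probability $\min(1,2/r_v)$, so
$$2x_v=\min(1,2/r_v)-\Pr(C_v).$$
Only finitely many pairs $(r_v,\mathcal I_v)$ occur. Step 2 and Eq. (18) therefore give $r_v\ge3$ and $1/r_v\in\mathcal I_v$ for all but $o(N)$ nodes. Discard the cliques containing any other node. The remaining cliques have the required orders. By Eq. (19), their number is $\sum_v1/r_v=xN+o(N)$. ∎

### B. Erdős–Rényi random graphs

For weights of both signs, Theorem 1 gives Eq. (2). Explicitly,
$$I(\kappa)=\begin{cases}2\kappa-1,&1/2\le\kappa\le2/3,\\5\kappa-3,&2/3\le\kappa\le3/4,\\9\kappa-6,&3/4\le\kappa\le4/5,\end{cases}$$
and so on, with $I(1-\kappa)=I(\kappa)$ and $I(\kappa)\sim1/[2(1-\kappa)]$ as $\kappa\to1$. The rate does not depend on $c$, so the percolation transition leaves no trace in it.

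For unweighted graphs, cliques can only raise the index, and the two tails differ.

**Theorem 3.** *For ER graphs with $J\equiv1$, the rate $I(\kappa)=\Psi(\min(\kappa,1-\kappa))$ is attained at every $\kappa\ge2/5$. For each $0<\kappa<1/3$ it is not attained: there is a $\delta>0$ such that $\mathbb P(\kappa_N(0)\le\kappa+\delta)\le N^{-(I(\kappa)+\delta)N}$ for large $N$.*

*Proof.* Theorem 1 covers $\kappa\ge1/2$. A pentagon has three positive and two negative eigenvalues. For $2/5\le\kappa<1/2$, let $G$ consist of $z=(1-2\kappa)N+O(1)$ disjoint pentagons, together with a matching on all but at most one of the other nodes. Its index is $(N-z)/2$. The count used for cliques gives this event probability $N^{-z+o(N)}$, as required.

Now let $0<\kappa<1/3$, and apply Theorem 2 with $t=x=\kappa$ and a small $\epsilon$. It remains to bound the probability that $K(A)\le(x+\epsilon)N$ and that $G$ is $\epsilon$-tiled by some family $\mathcal F$. At the price of a polynomial factor, fix the numbers of cliques of each order. If $\mathcal F$ has $z$ cliques covering $n$ nodes, then
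$$e(\mathcal F)-n+z=n\Psi(z/n)=N[\Psi(x)+O(\epsilon)].\tag{20}$$

Replace the edges of each clique by a star with a new center. This gives a graph $\tilde G$ on $\tilde N=N+z$ nodes, with adjacency matrix $\tilde A$. The centers can be labeled in $z!$ ways, and $\tilde G$ determines both $G$ and $\mathcal F$.

Subtract $1$ from the diagonal of $\tilde A$ at the centers and at the covered nodes. The block of the centers becomes minus the identity, and its Schur complement is exactly $A$. Hence
$$K(\tilde A)\le K(A)+z\le\Big[\frac{2x}{1+x}+O(\epsilon)\Big]\tilde N .\tag{21}$$

Let $\tilde{\mathbb P}$ be the ER law on $\tilde N$ nodes with edge probability $2c/\tilde N\ge c/N$. Since $e(G)=e(\tilde G)+e(\mathcal F)-n$, we have
$$\mathbb P(G)\le(c/N)^{e(G)}\le e^{O(N)}(c/N)^{e(\mathcal F)-n}\,\tilde{\mathbb P}(\tilde G).$$
Sum over the graphs $\tilde G$ satisfying Eq. (21), and divide by $z!=N^{z+o(N)}$. By Eq. (20) and Theorem 1(a), the probability in question is at most $N^{-sN+o(N)}$, with
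$$s=\Psi(x)+(1+x)\,\Psi\Big(\frac{2x}{1+x}\Big)-O(\epsilon).$$
For $x<1/3$ we have $2x/(1+x)<1/2$, so the middle term is positive. A small enough $\epsilon$ completes the proof. ∎

### C. Regular and scale-free random graphs

For random $c$-regular graphs with Gaussian weights, Eq. (12) gives $\Omega=\Psi$ on $[1/(c+1),1/2]$ and $\Omega=\infty$ below that interval. The rate function is thus the ER one, cut off at $\kappa=1/(c+1)$ and $\kappa=c/(c+1)$. At these endpoints it equals $c(c-1)/[2(c+1)]$. More generally, for Gaussian weights and any degree distribution of Sec. III with $p_1=0$, we have $I(\kappa)=|2\kappa-1|$ on $[1/3,2/3]$.

The tail of the degree distribution controls the behavior near the endpoint $x_*=\sum_kp_k/(k+1)$. Suppose that $p_k\asymp k^{-\gamma}$ with $\gamma>2$. Only the degrees with $k+1>1/t$ contribute to the differences
$$X(t)-x_*\asymp t^\gamma,\qquad\Omega(x_*)-\Omega(X(t))\asymp t^{\gamma-2},\qquad t\downarrow0 .$$
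Scale-free graphs with Gaussian weights therefore show the singularity
$$\Omega(x_*)-\Omega(x)\asymp(x-x_*)^{1-2/\gamma},\qquad x\downarrow x_* .$$

## VII. Final remarks

The degenerate characteristic function (1) has a nontrivial counterpart at speed $N\ln N$. When weights of both signs are admissible, the rate function is given by Eq. (12) and does not otherwise depend on $P(J)$. The upper bound uses no property of the weights. It remains valid even if they are chosen after the graph has been drawn.

Two cases are not settled here. For unweighted ER graphs, we have not determined the rate for $\kappa<2/5$. Theorem 3 shows that Eq. (2) fails below $1/3$, and leaves open whether it fails on $[1/3,2/5)$. For prescribed degrees with weights bounded away from zero, the upper bound still holds. Our construction, however, can no longer suppress the edges between cliques, and we do not claim that the bound is sharp. It would also be interesting to find the correction of order $N$ to the exponent, where the mean degree and the weight distribution should reappear.
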